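\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\tK}{\ten{K}}
\newcommand{\tS}{\ten{S}}
\newcommand{\tC}{\ten{C}}
\newcommand{\tX}{\ten{X}}
\newcommand{\tT}{\ten{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A Well-Posed Primal-Dual Formulation of the\\ Multilinear Singular Value Decomposition}
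\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal-dual formulation lets a spectral method be trained either in feature space or through a kernel. Wesel and Batselier proposed one for the Multilinear Singular Value Decomposition (MLSVD). It requires the core tensor as an input. Already for third-order tensors, its objective is unbounded and its optimality conditions have solutions that are not an MLSVD. In this paper we keep their kernel tensor and their model, make the core a variable, and replace the least-squares loss by the conjugate of a weighted Schatten $p$-norm penalty. For tensors of order $D$ and $p>2D$, the primal and dual problems attain the same optimal value, for all ranks and for feature spaces of any dimension. Up to rotation, the solutions are exactly the MLSVDs of the best approximations of the kernel tensor with the given ranks. At the true ranks, every KKT point with a full-rank core is an MLSVD up to rotation, although no orthogonality constraint is imposed. The objective value certifies the accuracy of any candidate solution. The condition $p>2D$ is sharp, even among all separable homogeneous penalties.
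\end{abstract}

\noindent\textbf{Keywords:} Multilinear Singular Value Decomposition $\cdot$ Tucker Decomposition $\cdot$ Primal-Dual $\cdot$ Kernel Machines $\cdot$ Schatten Norms

\section{Introduction}

Since the nonlinear \emph{Support Vector Machine} of \citet{boser}, kernel methods have been built from two linked problems. The primal problem is posed in terms of weights in a feature space. The dual problem is posed in terms of Lagrange multipliers and sees the data only through a kernel.

\emph{Principal Component Analysis} (PCA) was put in this form by \citet{suykens03}, and the \emph{Singular Value Decomposition} (SVD) by \citet{suykens16}. In the latter, the \emph{Karush--Kuhn--Tucker} (KKT) conditions lead to the shifted eigenvalue problem of \citet{lanczos}, and the singular vectors appear as multipliers. The \emph{Multilinear Singular Value Decomposition} (MLSVD) \citep{mlsvd} is the analogue of the SVD for a tensor of order $D$. It consists of $D$ semi-orthogonal factor matrices and a core tensor.

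\citet{wb} extended the construction to the MLSVD. They introduced a kernel tensor $\tK$ and a least-squares primal problem, and their main theorem states that its dual is the MLSVD of $\tK$. Their calculation shows that an MLSVD satisfies the KKT conditions when its own core is supplied as the regularization parameter. Three things are missing. The core is not known before the decomposition has been computed. The primal problem has no maximum when $D\ge3$. Finally, the KKT conditions do not imply the MLSVD, even when the true core is supplied (Example~\ref{ex:counter}).

In this paper we embed their problem in a family with a variable core, indexed by an exponent $p\geq 2$. Their objective is recovered at $p=2$. For $p>2D$, our main result (Theorem~\ref{thm:main}) gives strong duality with attained optima, identifies all solutions for every choice of ranks, and proves the missing converse: at the true ranks, the KKT conditions imply the MLSVD. The key step is a Lanczos-type theorem in which the orthogonality of the factors follows from stationarity alone. We also show that the threshold $2D$ cannot be lowered (Theorem~\ref{thm:sharp}). In particular, no reweighting of the least-squares loss can achieve the same result.

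Section~\ref{sec:background} fixes notation and examines the existing formulation. Section~\ref{sec:main} contains the results and their special cases. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

Tensors are written in bold calligraphic letters, are real, and have order $D\ge2$. The mode-$d$ unfolding of $\tS$ is $S_{(d)}$ and the mode-$d$ product is $\times_d$. For a tuple of matrices $U=(U_1,\dots,U_D)$ we write
\[
\tS\times U=\tS\times_1U_1\cdots\times_DU_D,\qquad
U_{-d}=U_D\otimes\cdots\otimes U_{d+1}\otimes U_{d-1}\otimes\cdots\otimes U_1 .
\]
Transposes, powers and products of tuples, and inequalities between tuples of ranks, are taken mode by mode. The Frobenius, Schatten $p$- and spectral norms are $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$ and the pseudoinverse is $\dagger$. For a core $\tS\in\R^{R_1\times\cdots\times R_D}$ we put
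\[
\Lambda_d=S_{(d)}S_{(d)}\T,\qquad\text{so that}\quad \Tr\Lambda_d=\|\tS\|^2 .
\]
The core has \emph{full rank} if every $\Lambda_d$ is positive definite.

\begin{definition}[MLSVD \citep{mlsvd}]
A pair $(U,\tS)$ is an MLSVD of $\tX\ne0$ if $\tX=\tS\times U$, every $U_d\T U_d=I$, and every $\Lambda_d$ is positive diagonal.
\end{definition}

All objectives in Section~\ref{sec:main} are invariant under the \emph{rotations} $(U_d,\tS)\mapsto(U_dO,\tS\times_dO\T)$ with $O$ orthogonal, which replace $\Lambda_d$ by $O\T\Lambda_dO$. A \emph{normal form} of $(U,\tS)$ is obtained by rotating so that all $\Lambda_d$ are diagonal, and then deleting the zero slices of $\tS$ and the corresponding columns of $U$. In \citep{wb} the $\Lambda_d$ are assumed positive diagonal, so the pairs considered there are already in normal form.

The data of mode $d$ are $N_d$ feature vectors in a real Hilbert space $\mathbb H_d$. The operator $\Phi_d:\mathbb H_d\to\R^{N_d}$ takes inner products with these vectors, and $\Phi_d\T$ is its adjoint. The \emph{compatibility tensor} $\tC$ is a bounded multilinear form on $\mathbb H_1\times\cdots\times\mathbb H_D$. A weight matrix $W_d$ consists of $R_d$ columns in $\mathbb H_d$, and $\tC[W]$ is the array of the values of $\tC$ on all choices of one column per mode. The \emph{kernel tensor} of \citep{wb} is
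\begin{equation}\label{eq:K}
\tK=\tC[\Phi\T]\in\R^{N_1\times\cdots\times N_D},\qquad\text{and it satisfies}\quad \tC[\Phi\T U]=\tK\times U\T .
\end{equation}
We assume $\tK\ne0$ and denote its multilinear rank by $r$, so $r_d=\rank K_{(d)}$. The gradient of $\ip{\tC[W]}{\tS}$ in $W_d$ is written $C_{(d)}W_{-d}S_{(d)}\T$. In finite dimension it is this matrix product.

The primal problem of \citep{wb} fixes $\tS$ and maximizes
\begin{equation}\label{eq:old}
\frac12\sum_{d}\Tr(E_d\Lambda_d^{-1}E_d\T)-(D-1)\ip{\tC[W]}{\tS}+\frac{D-2}2\|\tK\|^2
\quad\text{s.t.}\quad E_d=\Phi_dC_{(d)}W_{-d}S_{(d)}\T .
\end{equation}
Its KKT conditions hold at $W_d=\Phi_d\T U_d$, $E_d=U_d\Lambda_d$ whenever the multipliers satisfy
\begin{equation}\label{eq:oldlanczos}
U_dS_{(d)}=K_{(d)}U_{-d},\qquad d=1,\dots,D .
\end{equation}

\begin{example}\label{ex:counter}
Let $D=3$ and $\Phi_d=I$, and let $\tC=\tK=\tS$ be the $2\times2\times2$ diagonal tensor with diagonal $(2,1)$. Let each $U_d$ have the columns $u_1=2e_2$ and $u_2=\frac12e_1$. Then $\tK(\cdot,u_1,u_1)=2u_1$, $\tK(\cdot,u_2,u_2)=u_2$ and $\tK(\cdot,u_1,u_2)=0$, so \eqref{eq:oldlanczos} holds. However, $U_d$ is not orthogonal, and $\tS\times U$ has diagonal $(\frac18,16)$. Thus the implication from \eqref{eq:oldlanczos} to the MLSVD, used in \citep[Theorems 3.1 and 3.3]{wb}, fails.

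Moreover, for any $\tK$ with MLSVD $(U,\tS)$, the objective \eqref{eq:old} at $W=t\,\Phi\T U$ equals
\[
\Big(\frac D2t^{2D-2}-(D-1)t^D+\frac{D-2}2\Big)\|\tK\|^2,
\]
which is unbounded in $t$ when $D\ge3$.
\end{example}

We use four classical facts.
\begin{enumerate}
\item[(F1)] For $p\ge2$ and $1/p+1/q=1$, the functions $\frac1p\|\cdot\|_p^p$ and $\frac1q\|\cdot\|_q^q$ are convex, continuously differentiable and Fenchel conjugate. The gradient of the first at $V$ is $V(V\T V)^{p/2-1}$ \citep{lewis}.
\item[(F2)] Let $0<a<1$ and $\mu_i>0$. The matrix with entries $(\mu_i^a-\mu_j^a)/(\mu_i-\mu_j)$, read as $a\mu_i^{a-1}$ when $\mu_i=\mu_j$, is positive semidefinite. The derivative of $X\mapsto X^a$ at $\diag(\mu)$ is entrywise multiplication by this matrix \citep[Chapter V]{bhatia97}.
\item[(F3)] If $H$ is positive semidefinite, then $\|H\circ X\|_\infty\le(\max_iH_{ii})\|X\|_\infty$ \citep[Section 1.4]{bhatia07}.
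\item[(F4)] The map $(X_1,\dots,X_D)\mapsto X_D^{1/D}\otimes\cdots\otimes X_1^{1/D}$ on positive semidefinite matrices is jointly concave in the semidefinite order. This is Ando's form \citep{ando} of Lieb's concavity theorem \citep{lieb}.
\end{enumerate}

\section{A Well-Posed Primal-Dual Formulation for the MLSVD}\label{sec:main}

Fix positive integers $R=(R_1,\dots,R_D)$ and an exponent $2\le p<\infty$. Put $\theta=2/p$ and $\beta=D\theta$, so that $p>2D$ means $\beta<1$. For $U_d\in\R^{N_d\times R_d}$ define
\[
\Gamma_d=\big(\Lambda_d^{1/p}U_d\T U_d\Lambda_d^{1/p}\big)^{p/2},\qquad
g(U_d,\Lambda_d)=\frac1p\big\|U_d\Lambda_d^{1/p}\big\|_p^p=\frac1p\Tr\Gamma_d .
\]
The function that will turn out to be the dual objective is
\begin{equation}\label{eq:dual}
L(U,\tS)=\ip{\tK}{\tS\times U}-\sum_{d=1}^Dg(U_d,\Lambda_d)-\frac{1-\beta}2\|\tS\|^2-\frac12\|\tK\|^2 .
\end{equation}
It is continuously differentiable wherever $\tS$ has full rank. We first determine its stationary points.

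\begin{theorem}[Lanczos theorem for tensors]\label{thm:lanczos}
Let $p>2D$ and let $\tS$ have full rank. Then $\nabla L(U,\tS)=0$ if and only if, for all $d$,
\begin{equation}\label{eq:lanczos}
U_d\T U_d=I,\qquad \tS=\tK\times U\T,\qquad U_d\Lambda_d=K_{(d)}U_{-d}S_{(d)}\T .
\end{equation}
If $R=r$, this holds if and only if the normal form of $(U,\tS)$ is an MLSVD of $\tK$.
\end{theorem}

\begin{proof}
The proof has four steps. We compute the gradient, derive from it a system that is linear in the $\Gamma_d$, show that this system has only one solution, and conclude. After a rotation, every $\Lambda_d$ is diagonal. When working in one mode we drop the index $d$ and write
\[
\Lambda=\diag(\lambda_i),\qquad x_{ij}=\tfrac12\log(\lambda_i/\lambda_j),\qquad Y=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}.
\]
Let $m_a(x)=\sinh(ax)/\sinh x$, with $m_a(0)=a$. We will use the identity
\begin{equation}\label{eq:sinh}
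\lambda_i^a-\lambda_j^a=2(\lambda_i\lambda_j)^{a/2}\sinh(ax_{ij}).
\end{equation}

\emph{Step 1: the gradient.} Put $V=U\Lambda^{\theta/2}$ and $F=V(V\T V)^{p/2-1}$, so that $V\T F=\Gamma$. By (F1),
\begin{equation}\label{eq:gradU}
\nabla_Ug=F\Lambda^{\theta/2},\qquad U\T\nabla_Ug=\Lambda^{-\theta/2}\Gamma\Lambda^{\theta/2}.
\end{equation}
Under a symmetric variation of $\Lambda$ we have $\mathrm dg=\ip{\Lambda^{-\theta/2}\Gamma}{\mathrm d(\Lambda^{\theta/2})}$. Symmetrizing the first argument and using (F2) and \eqref{eq:sinh} gives $\mathrm dg=\frac12\ip{Z}{\mathrm d\Lambda}$, where
\[
Z_{ij}=(\lambda_i\lambda_j)^{-\theta/2}\,\frac{\lambda_i^\theta-\lambda_j^\theta}{\lambda_i-\lambda_j}\,\Gamma_{ij}=m_\theta(x_{ij})Y_{ij}.
\]
Hence $\nabla_{\tS}\,g(U_d,\Lambda_d)=\tS\times_dZ_d$, and $\nabla L=0$ reads
\begin{align}
\nabla_Ug(U_d,\Lambda_d)&=K_{(d)}U_{-d}S_{(d)}\T\qquad(d=1,\dots,D),\label{eq:statU}\\
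(1-\beta)\tS+\sum_e\tS\times_eZ_e&=\tK\times U\T.\label{eq:statS}
\end{align}
This step is valid for every $p\ge2$.

\emph{Step 2: eliminating $\tK$.} Multiply \eqref{eq:statU} on the left by $U_d\T$, and multiply the mode-$d$ unfolding of \eqref{eq:statS} on the right by $S_{(d)}\T$. The two right-hand sides agree, so
\begin{equation}\label{eq:balance}
\Lambda_d^{-\theta/2}\Gamma_d\Lambda_d^{\theta/2}-Z_d\Lambda_d=(1-\beta)\Lambda_d+\sum_{e\ne d}S_{(d)}\widehat Z_eS_{(d)}\T .
\end{equation}
Here $\widehat Z_e$ is the Kronecker product over the modes other than $d$, with $Z_e$ in position $e$ and identities elsewhere. Multiply \eqref{eq:balance} by $\Lambda_d^{-1/2}$ on the left and on the right, and call the resulting left-hand side $B_d$. Since
$e^{-\theta x}\sinh x-e^{-x}\sinh(\theta x)=\sinh((1-\theta)x)$, its entries are
\begin{equation}\label{eq:B}
B_{ij}=\big(e^{-\theta x_{ij}}-e^{-x_{ij}}m_\theta(x_{ij})\big)Y_{ij}=m_{1-\theta}(x_{ij})Y_{ij}.
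\end{equation}
The matrix $Q_d=\Lambda_d^{-1/2}S_{(d)}$ satisfies $Q_dQ_d\T=I$. As $1-\theta=(1-\beta)+(D-1)\theta$, we obtain
\begin{equation}\label{eq:linear}
B_d-(1-\theta)I=\sum_{e\ne d}Q_d\big(\widehat Z_e-\theta I\big)Q_d\T .
\end{equation}

\emph{Step 3: contraction.} In each mode $Z=H\circ B$, where by \eqref{eq:sinh}
\[
H_{ij}=\frac{m_\theta(x_{ij})}{m_{1-\theta}(x_{ij})}
=(\lambda_i\lambda_j)^{1/2-\theta}\,\frac{\lambda_i^\theta-\lambda_j^\theta}{\lambda_i^{1-\theta}-\lambda_j^{1-\theta}} .
\]
Put $a=\theta/(1-\theta)$. The hypothesis $p>2D$ is equivalent to $(D-1)a<1$, and in particular $0<a<1$. By (F2) with $\mu_i=\lambda_i^{1-\theta}$, the matrix $H$ is positive semidefinite. Its diagonal entries all equal $a$, so $Z-\theta I=H\circ(B-(1-\theta)I)$. Let $\delta=\max_d\|B_d-(1-\theta)I\|_\infty$. By (F3), $\|Z_e-\theta I\|_\infty\le a\delta$ for every $e$. Equation \eqref{eq:linear} then gives
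\[
\delta\le(D-1)a\,\delta,
\]
so $\delta=0$. Since $m_{1-\theta}>0$, \eqref{eq:B} yields $Y=I$, that is, $\Gamma=\Lambda$. Raising this to the power $\theta$ gives $\Lambda^{\theta/2}U\T U\Lambda^{\theta/2}=\Lambda^\theta$. Hence $U_d\T U_d=I$ in every mode.

\emph{Step 4: conclusion.} When $U_d\T U_d=I$ we have $\nabla_Ug=U_d\Lambda_d$ and $Z_d=\theta I$. Equations \eqref{eq:statU} and \eqref{eq:statS} then coincide with the last two equations of \eqref{eq:lanczos}. This proves both directions of the first claim.

Let $R=r$. The last equation of \eqref{eq:lanczos} gives $\range U_d\subseteq\range K_{(d)}$, and these spaces have the same dimension. Thus $\tK=\tK\times(UU\T)=\tS\times U$. Conversely, an MLSVD of $\tK$ satisfies \eqref{eq:lanczos} by substitution.
\end{proof}

To identify the global maximizers we need an inequality that holds at all points, including those with a rank-deficient core.

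\begin{lemma}\label{lem:ineq}
Let $p>2D$ and $\kappa=\min(\beta,1-\beta)$. For all $U$ and $\tS$,
\begin{equation}\label{eq:ineq}
-2L(U,\tS)\ \ge\ \|\tK-\tS\times U\|^2+\frac\kappa D\sum_{d=1}^D\big\|\Gamma_d^{1/2}-\Lambda_d^{1/2}\big\|^2 .
\end{equation}
The sum vanishes if and only if the normal form has semi-orthogonal factors, and in that case equality holds.
\end{lemma}

\begin{proof}
The case $\tS=0$ is trivial. Passing to the normal form changes neither side, so we may assume that $\tS$ has full rank. From \eqref{eq:dual},
\begin{equation}\label{eq:gap}
-2L(U,\tS)-\|\tK-\tS\times U\|^2=\frac1D\sum_d\Tr\big(\beta\Gamma_d+(1-\beta)\Lambda_d\big)-\|\tS\times U\|^2 .
\end{equation}
Put $\tT=\tS\times\Lambda^{-\theta/2}$ and $f(X)=\ip{\tT}{\tT\times X^{1/D}}$ for tuples $X$ of positive semidefinite matrices. By (F4), $f$ is concave. Since $\beta/D=\theta$,
\[
f(\Gamma^\beta)=\|\tS\times U\|^2,\qquad f(\Lambda^\beta)=\|\tS\|^2 .
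\]
If $X_e=\Lambda_e^\beta$ for all $e\ne d$, then $f(X)=\Tr(X_d^{1/D}\Lambda_d^{1-\theta})$. By (F2), the partial gradient of $f$ in $X_d$ at $\Lambda^\beta$ is therefore $\frac1D\Lambda_d^{1-\beta}$. A concave function lies below its tangent plane, so
\[
\|\tS\times U\|^2\le\|\tS\|^2+\frac1D\sum_d\Tr\big(\Lambda_d^{1-\beta}(\Gamma_d^\beta-\Lambda_d^\beta)\big)=\frac1D\sum_d\Tr\big(\Lambda_d^{1-\beta}\Gamma_d^\beta\big).
\]
For scalars $\gamma,\lambda\ge0$ we have the refined Young inequality \citep{km}
\[
\beta\gamma+(1-\beta)\lambda-\gamma^\beta\lambda^{1-\beta}\ge\kappa(\sqrt\gamma-\sqrt\lambda)^2 .
\]
For $\beta\le\frac12$ it is the weighted arithmetic-geometric mean inequality $2\beta\sqrt{\gamma\lambda}+(1-2\beta)\lambda\ge\gamma^\beta\lambda^{1-\beta}$, and the other case is symmetric. Let $(\lambda_i,v_i)$ and $(\gamma_j,w_j)$ be orthonormal eigenpairs of $\Lambda_d$ and $\Gamma_d$. Summing the scalar inequality with the weights $(v_i\T w_j)^2$ gives
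\[
\Tr\big(\beta\Gamma_d+(1-\beta)\Lambda_d-\Lambda_d^{1-\beta}\Gamma_d^\beta\big)\ge\kappa\big\|\Gamma_d^{1/2}-\Lambda_d^{1/2}\big\|^2 .
\]
Inserting the two bounds into \eqref{eq:gap} proves \eqref{eq:ineq}. Finally, $\Gamma_d=\Lambda_d$ is equivalent to $U_d\T U_d=I$. If this holds for all $d$, the right-hand side of \eqref{eq:gap} is zero.
\end{proof}

We can now define the primal problem. Its loss is the Fenchel conjugate of $g(\cdot,\Lambda)$. By (F1), with $q=p/(p-1)$, this is
\[
\ell(E,\Lambda)=\frac1q\big\|E(\Lambda^\dagger)^{1/p}\big\|_q^q\quad\text{if $E$ vanishes on $\ker\Lambda$},\qquad \ell(E,\Lambda)=+\infty\quad\text{otherwise}.
\]

\begin{definition}[Primal MLSVD problem with a variable core]\label{def:primal}
Given $\Phi$, $\tC$ and $R$, let $W_d$ and $A_d$ have $R_d$ columns in $\mathbb H_d$, let $E_d\in\R^{N_d\times R_d}$, and put
\[
J(W,\tS,A,E)=\sum_{d=1}^D\big(\ell(E_d,\Lambda_d)-\ip{A_d}{W_d}\big)+\ip{\tC[W]}{\tS}-\frac{1-\beta}2\|\tS\|^2-\frac12\|\tK\|^2 .
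\]
The primal problem is
\begin{equation}\label{eq:primal}
\max_{W,\tS}P(W,\tS),\qquad P(W,\tS)=\inf_{A,E}\big\{J(W,\tS,A,E):\ E_d=\Phi_dA_d\ \text{for all }d\big\}.
\end{equation}
Its Lagrangian is $\mathcal L=J-\sum_d\ip{U_d}{E_d-\Phi_dA_d}$. A \emph{KKT point} is a point with a full-rank core at which all partial derivatives of $\mathcal L$ vanish.
\end{definition}

The inner problem is convex, and we will solve it in closed form. The constant $\frac12\|\tK\|^2$ can be omitted when optimizing. Stationarity in $W_d$ gives $A_d=C_{(d)}W_{-d}S_{(d)}\T$, and then $\ip{A_d}{W_d}=\ip{\tC[W]}{\tS}$. If we substitute this, set $p=2$ and freeze $\tS$ at the true core, then $J$ and its constraints become exactly \eqref{eq:old}, constant term included.

\begin{theorem}[Primal-dual MLSVD]\label{thm:main}
Let $p>2D$ and let $R$ be arbitrary. Let $\varepsilon_R$ be the minimum of $\|\tK-\tX\|$ over the tensors $\tX$ of multilinear rank at most $R$, and call the minimizers best approximations.
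\begin{enumerate}
\item[(a)] \emph{Strong duality.} With the convention $\max\emptyset=-\infty$,
\begin{equation}\label{eq:PL}
P(W,\tS)=\max\{L(U,\tS):\ \Phi\T U=W\}.
\end{equation}
The primal problem and the dual problem $\max_{U,\tS}L(U,\tS)$ both attain the optimal value $-\frac12\varepsilon_R^2$.
\item[(b)] \emph{Solutions.} A pair $(U,\tS)$ solves the dual if and only if its normal form is an MLSVD of a best approximation. For $R\ge r$ this means an MLSVD of $\tK$. The primal solutions are the corresponding pairs $(\Phi\T U,\tS)$.
\item[(c)] \emph{KKT points.} A point with a full-rank core is a KKT point if and only if \eqref{eq:lanczos} holds and
\begin{equation}\label{eq:link}
W_d=\Phi_d\T U_d,\qquad A_d=C_{(d)}W_{-d}S_{(d)}\T,\qquad E_d=U_d\Lambda_d .
\end{equation}
For $R=r$, every KKT point is globally optimal and its normal form is an MLSVD of $\tK$.
\item[(d)] \emph{Overestimated ranks.} Let $R\ge r$. A local maximizer of $L$ at which each $U_d$ vanishes on $\ker\Lambda_d$ is global. So is a local maximizer of $P$ with finite value at which each $W_d$ vanishes on $\ker\Lambda_d$.
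\end{enumerate}
\end{theorem}

The condition in (d) concerns only the columns that the core does not use. Setting them to zero does not change a finite objective value.

\begin{proof}
(a) and (b). Write the Lagrangian as
\[
\mathcal L=\sum_d\big(\ell(E_d,\Lambda_d)-\ip{U_d}{E_d}\big)+\sum_d\ip{A_d}{\Phi_d\T U_d-W_d}+\ip{\tC[W]}{\tS}-\frac{1-\beta}2\|\tS\|^2-\frac12\|\tK\|^2 .
\]
If $\Phi\T U=W$, then by conjugacy and \eqref{eq:K} its infimum over $(A,E)$ is $L(U,\tS)$. Since $\mathcal L=J$ at feasible points, $P(W,\tS)\ge L(U,\tS)$.

Suppose that some column of some $W_d$ lies outside $\range\Phi_d\T=(\ker\Phi_d)^\perp$. Taking $E=0$ and scaling a suitable $A_d$ with columns in $\ker\Phi_d$ shows that $P(W,\tS)=-\infty$. Otherwise let $U_d=(\Phi_d\T)^\dagger W_d$. Then $\Phi_d\T U_d=W_d$, and the columns of $U_d$ lie in $\range\Phi_d$. Put $E_d=\nabla_Ug(U_d,\Lambda_d)$. By (F1), $E_d$ is $U_d$ times a square matrix, so $E_d=\Phi_dA_d$ for some $A_d$. At this feasible point the Fenchel equality $\ell(E_d,\Lambda_d)-\ip{U_d}{E_d}=-g(U_d,\Lambda_d)$ gives $J=L(U,\tS)$. This proves \eqref{eq:PL} and shows that
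\begin{equation}\label{eq:closed}
P(W,\tS)=L\big((\Phi\T)^\dagger W,\tS\big)\qquad\text{whenever $P(W,\tS)$ is finite}.
\end{equation}

The tensors of multilinear rank at most $R$ form a closed set, so a best approximation exists. It is nonzero because $\tK\neq0$. Every $\tS\times U$ lies in this set, so Lemma~\ref{lem:ineq} gives $L\le-\frac12\varepsilon_R^2$. By the same lemma, equality holds if and only if $\tS\times U$ is a best approximation and the normal form has semi-orthogonal factors. An MLSVD of a best approximation, padded with zeros, is such a pair. The statements about the primal problem follow from \eqref{eq:PL}.

(c) Setting the derivatives of $\mathcal L$ in $A_d$, $W_d$, $E_d$ and $U_d$ to zero gives, respectively,
\[
W_d=\Phi_d\T U_d,\qquad A_d=C_{(d)}W_{-d}S_{(d)}\T,\qquad E_d=\nabla_Ug(U_d,\Lambda_d),\qquad E_d=\Phi_dA_d .
\]
For the third equation we used that the gradients of conjugate functions are inverse to each other. By \eqref{eq:K} and the chain rule, the first two equations give $\Phi_dA_d=K_{(d)}U_{-d}S_{(d)}\T$. Given the first three equations, the fourth is therefore \eqref{eq:statU}.

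As a function of the core, $\ell(E_d,\Lambda_d)+g(U_d,\Lambda_d)-\ip{U_d}{E_d}$ is nonnegative, and by the third equation it vanishes at $\tS$. Hence $\nabla_{\tS}\,\ell=-\nabla_{\tS}\,g$ there, and the remaining condition $\nabla_{\tS}\mathcal L=0$ is \eqref{eq:statS}. So, for every $p\ge2$, the KKT points correspond one-to-one to the stationary points of $L$ with a full-rank core. For $p>2D$ the claims now follow from Theorem~\ref{thm:lanczos} and (b).

(d) By \eqref{eq:PL} and \eqref{eq:closed}, a local maximizer of $P$ of the stated kind yields a local maximizer $((\Phi\T)^\dagger W,\tS)$ of $L$ of the stated kind, with the same value. So let $(U,\tS)$ be such a local maximizer of $L$, rotated so that the $\Lambda_d$ are diagonal. Call a column of $U_d$ \emph{idle} if the corresponding diagonal entry of $\Lambda_d$ is zero. Idle columns are zero by assumption.

If $\tS\neq0$, the normal form is a local maximizer of the dual problem for its own ranks, so Theorem~\ref{thm:lanczos} applies to it. Thus $\Pi_d=U_dU_d\T$ is an orthogonal projector onto a subspace of $\range K_{(d)}$, and $\tS=\tK\times U\T$. This also holds if $\tS=0$, since then $U=0$.

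If $\|U_d'\|_\infty\le1$, then $g(U_d',\Lambda)\le\frac1p\Tr\Lambda$ for every positive semidefinite $\Lambda$. For a tuple $U'$ of such contractions it follows that
\[
2L(U',\tK\times {U'}\T)\ge\|\tK\times {U'}\T\|^2-\|\tK\|^2,
\]
with equality at $U'=U$. Hence $U$ is a local maximizer of $\Psi(U')=\|\tK\times {U'}\T\|^2$ among contractions.

Let $\mathcal I$ be the set of modes that have an idle column. For each $d\in\mathcal I$ choose $z_d\in\ker\Pi_d$ and replace one idle column by $tz_d$. For small $t$ this gives contractions with $U_d'{U_d'}\T=\Pi_d+t^2z_dz_d\T$, so
\[
\Psi(U')=\Psi(U)+\sum_{\emptyset\ne\mathcal J\subseteq\mathcal I}t^{2|\mathcal J|}\,\big\|\tK\times_{d\in\mathcal J}z_d\T\times_{d\notin\mathcal J}\Pi_d\big\|^2 .
\]
Every term of the sum must vanish. As the $z_d$ are arbitrary, $\tK\times_{d\in\mathcal J}(I-\Pi_d)\times_{d\notin\mathcal J}\Pi_d=0$ for all nonempty $\mathcal J\subseteq\mathcal I$. For $d\notin\mathcal I$ we have $\rank\Pi_d=R_d\ge r_d$, so $\tK\times_d\Pi_d=\tK$. Expanding $I=\Pi_d+(I-\Pi_d)$ in the modes of $\mathcal I$ now gives $\tK=\tK\times\Pi=\tS\times U$. By (b), the point is a global maximizer.
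\end{proof}

In \citep{wb} it is shown that the objective vanishes at the MLSVD. In our formulation the converse holds as well, in a quantitative form whose constants do not depend on the sample sizes, ranks or feature dimensions.

\begin{corollary}[The objective is a certificate]\label{cor:cert}
Let $p>2D$, let $P(W,\tS)$ be finite, and put $U=(\Phi\T)^\dagger W$. Then
\[
\|\tK-\tS\times U\|^2+\frac\kappa D\sum_{d=1}^D\lambda_{\min}(\Lambda_d)\,\|U_d\T U_d-I\|^2\ \le\ -2P(W,\tS).
\]
Moreover, $P(W,\tS)=0$ if and only if the normal form of $(U,\tS)$ is an MLSVD of $\tK$.
\end{corollary}

\begin{proof}
The last claim follows from \eqref{eq:closed} and Lemma~\ref{lem:ineq}. For the bound, fix a mode with $\lambda_{\min}>0$. Since $2\theta<1$, we have $|t^{2\theta}-1|\le|t-1|$ for $t\ge0$. With $t=\sqrt{\gamma/\lambda}$ this gives $|\gamma^\theta-\lambda^\theta|\le\lambda_{\min}^{\theta-1/2}|\sqrt\gamma-\sqrt\lambda|$ for $\gamma\ge0$ and $\lambda\ge\lambda_{\min}$. Squaring and summing with the weights $(v_i\T w_j)^2$ from the proof of Lemma~\ref{lem:ineq} gives the last inequality in
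\[
\lambda_{\min}^\theta\|U\T U-I\|\le\|\Lambda^{\theta/2}(U\T U-I)\Lambda^{\theta/2}\|=\|\Gamma^\theta-\Lambda^\theta\|\le\lambda_{\min}^{\theta-1/2}\|\Gamma^{1/2}-\Lambda^{1/2}\| .
\]
Now apply \eqref{eq:ineq} and \eqref{eq:closed}.
\end{proof}

\begin{remark}[Primal and dual model representation]
At every KKT point the scores have the same two representations as in \citep{wb},
\[
\text{(P)}\quad E_d=\Phi_dC_{(d)}W_{-d}S_{(d)}\T,\qquad\qquad \text{(D)}\quad E_d=K_{(d)}U_{-d}S_{(d)}\T .
\]
The dual problem involves only $\tK$. For the primal problem, let $\mathbb H_d=\R^{M_d}$ and $\Sigma_d=\Phi_d\T\Phi_d$. By \eqref{eq:closed}, it amounts to maximizing
\[
\ip{\tC[W]}{\tS}-\frac1p\sum_d\big\|(\Sigma_d^\dagger)^{1/2}W_d\Lambda_d^{1/p}\big\|_p^p-\frac{1-\beta}2\|\tS\|^2
\]
over all cores and all $W_d$ with columns in $\range\Sigma_d$. Once the $M_d\times M_d$ matrices $\Sigma_d$ have been accumulated, the size of this problem does not depend on the number of samples.
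\end{remark}

\subsection{Sharpness of the Exponent}

The condition $p>2D$ cannot be relaxed by choosing other homogeneous penalties or by supplying the true core. For $D\ge3$ it is also the exact threshold in Theorem~\ref{thm:lanczos}. The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $R$ be the multilinear rank of some nonzero tensor in $\R^{N_1\times\cdots\times N_D}$. Let $g_d(U_d,\tS)$ and $h(\tS)$ be real functions that do not depend on $\tK$, with $g_d$ positively homogeneous of degree $p>0$ in $U_d$. Suppose that for every $\tK$ of multilinear rank $R$, the maximizers of
\[
\ip{\tK}{\tS\times U}-\sum_dg_d(U_d,\tS)-h(\tS)
\]
over the pairs with positive diagonal $\Lambda_d$ are exactly the MLSVDs of $\tK$. Then $p>2D$.
\item[(ii)] For $2\le p\le2D$ there are a tensor $\tK$ with MLSVD $(U,\tS)$ and non-orthogonal factors $U'$ such that $L(U',\tS)\ge L(U,\tS)$. The inequality is strict if $p<2D$.
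\item[(iii)] For $D\ge3$ and $2\le p\le2D$ there is a kernel tensor for which, with $R=r$, problem \eqref{eq:primal} has a KKT point with all $\Lambda_d=I$ and no $U_d$ semi-orthogonal.
\end{enumerate}
\end{theorem}

\subsection{Linear and Kernel MLSVD}

For a data tensor $\tX$, take $\Phi_d=X_{(d)}$ as in \citep{wb} and $\tC=\tX\times\Phi^\dagger$. Then $\tK=\tX\times(\Phi\Phi^\dagger)=\tX$. Given only upper bounds on the ranks, Theorem~\ref{thm:main} yields the factors, the core and the multilinear rank of $\tX$.

The primal problem is also defined for infinitely many features. For $x\in\R^m$ let $\phi(x)=(x^\alpha/(\alpha!)^{1/D})_{\alpha\in\mathbb N^m}\in\ell^2$, and let $\tC(w_1,\dots,w_D)=\sum_\alpha\prod_dw_{d,\alpha}$. This form is bounded on $\ell^2$ by H\"older's inequality. The resulting kernel is the exponential tensor kernel $\exp(\sum_k\prod_dx_{d,k})$ of \citet{salzo}.

\subsection{Structured Cores}

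A dense core has $\prod_dR_d$ entries. The formulation remains exact when the core is kept in a compressed format.

\begin{corollary}
Let $p>2D$ and $R_d\le N_d$. Let $\mathcal M$ be a nonempty closed set of cores such that $\tS\times G\in\mathcal M$ for all $\tS\in\mathcal M$ and all square matrices $G_d$. Restrict both problems to $\tS\in\mathcal M$. Then they attain the same optimal value. The dual solutions are the pairs whose normal form has semi-orthogonal factors and for which $\tS\times U$ is a point of $\mathcal M'=\{\tS'\times U':\tS'\in\mathcal M,\ U'\text{ arbitrary}\}$ nearest to $\tK$.
\end{corollary}

\begin{proof}
By QR factorization, each element of $\mathcal M'$ has a representation with a core in $\mathcal M$ and semi-orthogonal factors. Such factors form a compact set and preserve the norm, so $\mathcal M'$ is closed. Now argue as in Theorem~\ref{thm:main}(a) and (b).
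\end{proof}

An example is the set of cores with bounded tensor-train ranks, whose storage grows linearly in $D$.

\subsection{Kernel SVD and Kernel PCA}

For matrices, part (d) of Theorem~\ref{thm:main} holds at every truncation rank.

\begin{corollary}
Let $D=2$, $R_1=R_2=k$ and $p>4$. At a local maximizer of $L$ where each $U_d$ vanishes on $\ker\Lambda_d$, the matrix $U_1SU_2\T$ is a best approximation of $K$ of rank at most $k$, and the maximizer is global.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main}(d) used $R_d\ge r_d$ only for modes without an idle column, so it covers singular $S$. If $S$ is invertible, rotate so that it is positive diagonal. Then \eqref{eq:lanczos} gives $U_1S=KU_2$ and $U_2S=K\T U_1$, so
\[
K=U_1SU_2\T+(I-\Pi_1)K(I-\Pi_2).
\]
Suppose that the second term has a singular value $\sigma'$ larger than a diagonal entry $\sigma$ of $S$. Turn the two columns that belong to $\sigma$ by an angle $t$ towards the singular vectors of $\sigma'$. This replaces $\sigma^2$ in $\Psi$ by $(\sigma\cos^2t+\sigma'\sin^2t)^2$, which contradicts local maximality. The Eckart--Young theorem and Theorem~\ref{thm:main}(b) finish the proof.
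\end{proof}

The kernel SVD thus has a bounded primal problem, valid in infinite dimension, that does not require the singular values as inputs. Kernel PCA is the case in which $\Phi_1=\Phi_2$ and $\tC$ is the inner product.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{wb}. The kernel tensor, the coupling term and the representations (P) and (D) are theirs, and build on \citep{suykens03,suykens16}. For matrices, \citet{tao} pointed out that the objective of \citep{suykens16} can be unbounded and is limited to finite-dimensional features. They replaced it by a coupled covariance eigenproblem. \citet{tonin} and \citet{quan} obtained strong duality for PCA through difference-of-convex programming, and the latter include a pair of problems based on the Schatten $4$- and $4/3$-norms. These results concern matrices. The coupling term here is multilinear and not convex, and we dualize only the convex inner problem.

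Best multilinear rank approximation is classically posed with orthogonality constraints \citep{hooi}, and \eqref{eq:lanczos} are its first-order conditions. Orthogonality can also be encouraged by a nonconvex penalty such as $\|U_d\T U_d-I\|^2$ \citep{han}. Our penalty is convex in $U_d$, which is why it is the conjugate of a primal loss, and it nevertheless forces exact orthogonality.

\citet{fg} proved that a regularized least-squares Tucker objective of order three has no spurious local minima when an exact decomposition exists. \citet{furman} proved that, for least squares over tree tensor networks with a realizable target, full-rank critical points and minimum-norm local minima are global. The global optimality statements in Theorem~\ref{thm:main}(c) and (d) are the analogues for our objective, and the insertion of missing directions in the proof of (d) follows \citep{fg}. Those objectives do not yield semi-orthogonal factors or a primal-dual pair. The elimination of $\tK$ in \eqref{eq:balance} uses the invariance that underlies the balancing conditions in both papers.

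Lemma~\ref{lem:ineq} draws on quantum information theory. Schatten norms weighted by the marginals of a state appear in the H\"older and hypercontractive inequalities of \citet{db}. \citet{burri} uses joint concavity of tensor products of matrix powers to characterize the optimizers of a R\'enyi mutual information.

\section{Conclusions, Further Research and Applications}\label{sec:conclusion}

We have given a primal-dual formulation of the kernel MLSVD in which the core is learned, the optimal values are attained and equal, and the KKT conditions at the true ranks characterize the decomposition. The formulation requires a penalty of degree $p>2D$, and no separable homogeneous penalty of lower degree can replace it. The choice $p=4D$ maximizes the constant $\kappa$ in the certificate.

For $D\ge3$ and truncated ranks we identify the global solutions and the KKT points, but we do not claim that local maximizers are global. Best rank-one approximation is already NP-hard \citep{hl}. We have not analyzed the convergence of any algorithm or run experiments, and both are natural next steps. A possible application is to attention layers, where \citet{chen} use the zero value of the kernel SVD objective as a training signal. Corollary~\ref{cor:cert} provides such a signal for tensors of any order, with the guarantee that a value near zero implies an accurate decomposition.

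\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}

\begin{proof}[Proof of (i)]
Fix $\tK$ of multilinear rank $R$ with $\|\tK\|=1$, and an MLSVD $(U,\tS)$ of it. For $c>0$, the pair $(U,c\tS)$ is an MLSVD of $c\tK$, so it maximizes the objective for $c\tK$. Scaling $U_d$ by $t>0$ shows that $tc^2-t^pg_d(U_d,c\tS)$ is maximal at $t=1$. Hence $g_d(U_d,c\tS)=c^2/p$.

Put $\varphi(c)=Dc^2/p+h(c\tS)$. Comparing $(U,c\tS)$ with $(U,c'\tS)$, first for $c\tK$ and then for $c'\tK$, gives
\[
c(c'-c)\le\varphi(c')-\varphi(c)\le c'(c'-c).
\]
So $\varphi'(c)=c$, and $h(c\tS)=\frac12(1-\beta)c^2+h_0$ with $\beta=2D/p$ and a constant $h_0$. The objective for $\tK$ at $(tU,t^{-D}\tS)$ is therefore
\[
1-h_0-\tfrac12t^{-2D}\big(\beta t^p+1-\beta\big).
\]
If $p\le2D$, then $\beta\ge1$, and Bernoulli's inequality gives $\beta t^p+1-\beta\le t^{p\beta}=t^{2D}$. Every $t>0$ then gives a value at least as large as $t=1$. For $t\ne1$ this is a maximizer that is not an MLSVD, a contradiction.
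\end{proof}

\begin{proof}[Proof of (ii)]
Let $\tK=\tS$ be the $2\times\cdots\times2$ diagonal tensor with diagonal $(2^D,1)$, and let $U_d=I$. Let $U_d'$ have the columns $\frac12e_2$ and $2e_1$. Then $\tS\times U'=\tK$ and
\[
p\,g(U_d,\Lambda_d)-p\,g(U_d',\Lambda_d)=(2^{2D}+1)-(2^{2D-p}+2^p)=(2^p-1)(2^{2D-p}-1).
\]
This is nonnegative for $p\le2D$ and positive for $p<2D$. The other terms of $L$ agree at the two points.
\end{proof}

\begin{proof}[Proof of (iii)]
Index every mode by $\mathbb Z_D$ and let $\Omega=\{i\in\mathbb Z_D^D:\ i_1+\dots+i_D=0\}$. Distinct points of $\Omega$ differ in at least two coordinates. Hence $X_{(d)}T_{(d)}\T$ is diagonal for any tensors $\tX$ and $\tT$ supported on $\Omega$.

Put $\rho=(p-2)/(2D-2)\in[0,1]$, so that $\theta(1+(D-1)\rho)=1$. Let $\pi$ be the mixture, with weights $\rho$ and $1-\rho$, of the uniform distribution on $\{(j,\dots,j):j\in\mathbb Z_D\}\subseteq\Omega$ and the uniform distribution on $\Omega$. Both have uniform marginals. Under the second, the coordinates are pairwise independent because $D\ge3$. Choose a nonzero function $\eta:\mathbb Z_D\to\R$ with sum zero and $|\eta|<1/D$. Then
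\[
\mathbb E_\pi[\eta(i_e)\mid i_d=j]=\rho\,\eta(j)\qquad(e\ne d).
\]
Let $\tS$ have the entries $s_i=\sqrt{D\pi(i)}$, so that $\Lambda_d=I$. Let $U_d=\diag(1+\eta)^{1/p}$, which is invertible and not orthogonal. In the notation of Theorem~\ref{thm:lanczos}, $\Gamma_d=\diag(1+\eta)$ and $Z_d=\theta\Gamma_d$. The left-hand side of \eqref{eq:statS} is thus the tensor $\tT$ with entries $s_i(1+\theta\sum_e\eta(i_e))$.

Define $\tK=\tT\times U^{-1}$, realized by $\Phi_d=I$ and $\tC=\tK$. Then \eqref{eq:statS} holds. The tensor $\tK$ has the same support as $\tS$, so each $K_{(d)}K_{(d)}\T$ is positive diagonal and $r=R=(D,\dots,D)$. Multiplying \eqref{eq:statU} by the invertible matrix $U_d\T$ and using \eqref{eq:gradU}, we see that it is equivalent to $\Gamma_d=T_{(d)}S_{(d)}\T$. The right-hand side is diagonal, and its $j$th entry is
\[
\mathbb E_\pi\Big[1+\theta\sum_e\eta(i_e)\ \Big|\ i_d=j\Big]=1+\theta\big(1+(D-1)\rho\big)\eta(j)=1+\eta(j).
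\]
So \eqref{eq:statU} holds too. By the correspondence in the proof of Theorem~\ref{thm:main}(c), $(U,\tS)$ extends to a KKT point.
\end{proof}

\end{document}
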